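\documentclass[a4paper,10pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lem}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{assum}[theorem]{Assumptions}
\theoremstyle{definition}
\newtheorem{rem}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FT}{\mathcal{F}}
\newcommand{\Cop}{\mathfrak{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\negl}{O(m^{-\infty})}
\newcommand{\step}[1]{\par\medskip\noindent\textsc{Step #1.}\ }
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\supp}{supp}

\begin{document}
\allowdisplaybreaks

\title{\bfseries Minimax Rates for Low Frequency L\'evy Copula Estimation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
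A L\'evy process in $\R^d$, $d\ge2$, with positive jumps and unknown triplet $(\Sigma,\nu,\alpha)$ is observed at the times $1,\ldots,n$. Palmes \cite{Pal} estimated its L\'evy copula $\Cop$, uniformly on compact sets, with an error of order $(\log\log n)^9/\sqrt{\log n}$. We show that the exponent $\frac12$ is not optimal. Under weaker assumptions, which include no moment condition, an estimator built from the empirical Laplace transform has an error of order $(\log n)^{-3/4}$.

More generally, suppose that the marginal tail integrals have H\"older smoothness $r\ge1$ and that $\Cop$ has H\"older smoothness $s\ge1$. We prove that the minimax rate is
$$(\log n)^{-\frac34\min(s,2r)},$$
and that a single data driven estimator attains it for all $r$ and $s$. In particular, a smooth L\'evy copula can be estimated faster than its margins. The passage from $\frac12$ to $\frac34$ is due to the sign of the jumps, and it is impossible if negative jumps are admitted.
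\end{abstract}

\noindent{\bf Keywords:} L\'evy copula, low frequency data, minimax rate, empirical Laplace transform, Chebyshev polynomials, moment matching

\medskip
\noindent{\bf MSC 2020 Classification:} 60G51, 62G20, 62H05, 62C20

\section{Introduction}

We ask how accurately the dependence between the jumps of a multidimensional L\'evy process can be recovered when the observation distance stays fixed. Throughout, $X$ is a L\'evy process in $\R^d$, $d\ge2$, with triplet $(\Sigma,\nu,\alpha)$, and the data are $X_1,\ldots,X_n$. All three characteristics are unknown. A Brownian part and small jumps of any activity are allowed.

\subsection{L\'evy copulas and earlier results}

The tail integral of $\nu$ and its margins are
$$U(x)=\nu\big([x_1,\infty)\times\cdots\times[x_d,\infty)\big),\qquad U_j(x_j)=\nu(\{z:z_j\ge x_j\}),\qquad x\in(0,\infty)^d.$$
They satisfy $|U(x)-U(y)|\le\sum_j|U_j(x_j)-U_j(y_j)|$. Therefore
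\begin{equation}\label{sklar}
U(x)=\Cop\big(U_1(x_1),\ldots,U_d(x_d)\big)
\end{equation}
defines a unique function $\Cop$ on the product of the ranges of the $U_j$, and
\begin{equation}\label{lip}
0\le\Cop(u)\le\min_ju_j,\qquad|\Cop(u)-\Cop(v)|\le\sum_j|u_j-v_j|.
\end{equation}
This is the L\'evy copula of Kallsen and Tankov \cite{KalTan} on the positive orthant. For its estimation from high frequency data, see B\"ucher and Vetter \cite{BucVet}.

The low frequency problem was treated by Palmes \cite{Pal}, who writes out the case $d=2$ under the following conditions:
\begin{itemize}
\item[(P1)] $\nu$ is concentrated on $[0,\infty)^2$,
\item[(P2)] $\int|x|^{8+\gamma}\,\nu(dx)<\infty$ for some $\gamma>0$,
\item[(P3)] $|\FT((x_1^4+x_2^4)\nu)(\xi)|\le C(1+|\xi_1|)^{-1}(1+|\xi_2|)^{-1}$, where $\FT$ is the Fourier transform,
\item[(P4)] each $U_j$ is a $\mathcal C^1$-bijection of $(0,\infty)$ with $U_j'<0$, $\inf_{x\le1}|U_j'(x)|>0$ and $\sup_x(1\wedge x^3)|U_j'(x)|<\infty$.
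\end{itemize}
His main result \cite[Theorem 3.14]{Pal} is a spectral estimator with
\begin{equation}\label{palmes}
\sup_{u\in[a,b]^2}|\widehat\Cop_n(u)-\Cop(u)|=O_P\left(\frac{(\log\log n)^9}{\sqrt{\log n}}\right),\qquad0<a<b<\infty.
\end{equation}
We know of no better bound for this problem. It is called optimal in \cite{Pal} by comparison with the one dimensional lower bound of Neumann and Rei{\ss} \cite[Theorem 4.4]{NeuRei}. The closest further results are those of Trabs \cite{Tra} on tail integrals and quantiles in dimension one and of Steffen \cite{Ste} on multivariate L\'evy densities. In the presence of a Brownian part, both work with a bandwidth of order $(\log n)^{-1/2}$, as in Gaussian deconvolution, cf.\ Fan \cite{Fan}. For instance, \cite[Proposition 3]{Tra} gives the rate $(\log n)^{-r/2}$ for a tail integral of smoothness $r>1$.

However, the classes in \cite{NeuRei,Tra,Ste} admit jumps of both signs, whereas (P1) does not. In \cite{Pal}, condition (P1) serves to simplify the shape of $\Cop$. Our aim is to show that it changes the rate of convergence, and to determine the correct rate.

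\subsection{Organization of this paper}

\textit{Section \ref{secPre}} provides two tools. The first is that the Laplace exponent of $X$ can be estimated with polynomial accuracy at the points $k/\sqrt m$, $k\in\{0,\ldots,m\}^d$, where $m\asymp\log n$. This gives access to the $\nu$-integrals of polynomials of degree $m$ in the variables $y_j=e^{-z_j/\sqrt m}$. The second is a polynomial approximation of step functions. Here the exponent $\frac34$ appears. Polynomials of degree $m$ on $[0,1]$ resolve distances of order $\sqrt{1-y}/m$ near the endpoint $1$. A jump of fixed size $z$ has $1-y\approx z/\sqrt m$, so that the resolution in $z$ is of order $m^{-3/4}$.

In \textit{Section \ref{secEst}}, we construct an estimator $\widehat\Cop_n$ and prove in Theorem \ref{thmMain} that
\begin{equation}\label{rate}
\EE\sup_{u\in[a,b]^d}|\widehat\Cop_n(u)-\Cop(u)|\le C(\log n)^{-\frac34\min(s,2r)},
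\end{equation}
where $r\ge1$ is the local smoothness of the $U_j$ and $s\ge1$ is that of $\Cop$. By (\ref{lip}), the value $s=1$ is always available. Hence (P1) and (P4) alone give the rate $(\log n)^{-3/4}$ in place of (\ref{palmes}), and the rate becomes $(\log n)^{-3/2}$ if $\Cop$ is twice continuously differentiable, cf.\ Corollary \ref{corMain}. The margins enter (\ref{rate}) with $2r$ rather than $r$ because, to first order, their smoothing errors cancel against that of $U$.

\textit{Section \ref{secLow}} shows that (\ref{rate}) is sharp for all $r,s\ge1$, cf.\ Theorem \ref{thmLow}. The rate $(\log n)^{-3/4}$ remains optimal if all of (P1)--(P4) are imposed, cf.\ Corollary \ref{corLow}. If negative jumps are admitted, then for $s=1$ no estimator is faster than $(\log n)^{-1/2}$, cf.\ Proposition \ref{propTwo}. Our results concern rates only, and no constant has been optimized. We do not consider the compound Poisson submodel of \cite[Section 4]{Pal}, in which polynomial rates are possible.

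Several ingredients are known in other contexts. Compact support improves the rates of Gaussian deconvolution, see Meister \cite{Mei} and Wu and Yang \cite{WuYan}. In our setting the support is unbounded and the tails are arbitrary. Estimation through empirical Laplace transforms is studied by den Boer and Mandjes \cite{BoeMan}, and the reduction of Laplace inversion to a moment problem on $[0,1]$ is classical, see e.g.\ \cite{MnaSar}. The better accuracy of polynomial approximation near an endpoint goes back to Nikolskii and Timan, cf.\ \cite[Chapter 8]{DeVLor}. The first order cancellation is of the same kind as the commutator estimate of Constantin, E and Titi \cite{CET}, and the weights that extend it to higher smoothness resemble those of local polynomial regression with errors in variables \cite{DFC}. The lower bounds use moment matching for Gaussian mixtures as in Cai and Low \cite{CaiLow} and \cite{WuYan}.

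\subsection{Notations}

\begin{center}
\begin{tabular}{ll}
$\R_+$, $e_j$ & the half line $[0,\infty)$ and the $j$-th unit vector\\
$\FT f(\xi)=\int e^{i\langle\xi,x\rangle}f(x)\,dx$ & Fourier transform\\
$T_k$ & Chebyshev polynomial, $T_k(\cos t)=\cos kt$\\
$\|f\|_{s,D}$ & H\"older norm of order $s$ on the set $D$
\end{tabular}
\end{center}
With $k=\lceil s\rceil-1$, the norm $\|f\|_{s,D}$ is the sum of the suprema of the derivatives up to order $k$ and of the $(s-k)$-H\"older constants of the derivatives of order $k$. Thus $s=1$ means Lipschitz continuity.

Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $d$, on the parameters $a,b,r,s,R,M$ of Assumptions \ref{ass}, and on fixed auxiliary functions and exponents. They never depend on $n$, $m$, the triplet, the sample or the point of evaluation. The phrase ``for large $n$'' is uniform in the same sense. We write $\negl$ for a quantity that is $O(m^{-N})$ for every $N$.

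We shall use Markov's inequality \cite[Chapter 4]{DeVLor}: a polynomial $Q$ of degree at most $m$ satisfies $\sup_J|Q'|\le2m^2|J|^{-1}\sup_J|Q|$ on every compact interval $J$ of length $|J|>0$.

\section{Preliminary considerations}\label{secPre}

In this section we assume only that
\begin{equation}\label{basic}
\nu(\R^d\setminus\R_+^d)=0,\qquad\tr\Sigma+\int1\wedge|z|^2\,\nu(dz)\le M.
\end{equation}
For $\lambda\in\R_+^d$ the function $e^{-\langle\lambda,z\rangle}$ is bounded on the support of $\nu$. Hence, by Sato \cite[Theorem 25.17]{Sat}, the Laplace exponent $\kappa(\lambda)=\log\EE e^{-\langle\lambda,X_1\rangle}$ is finite and
\begin{equation}\label{LK}
\kappa(\lambda)=-\langle\alpha,\lambda\rangle+\tfrac12\langle\lambda,\Sigma\lambda\rangle+\int\big(e^{-\langle\lambda,z\rangle}-1+\langle\lambda,z\rangle\one_{\{|z|\le1\}}\big)\,\nu(dz).
\end{equation}
Its empirical version is
$$\widehat\kappa_n(\lambda)=\log\Big(\frac1n\sum_{t=1}^ne^{-\langle\lambda,X_t-X_{t-1}\rangle}\Big).$$
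The degree of our polynomials is chosen from the data as
$$\widehat m=4\vee\left\lfloor\frac{\log n}{16d(1+\widehat V)}\right\rfloor,\qquad\widehat V=\sum_{j=1}^d\big(\widehat\kappa_n(2e_j)-2\widehat\kappa_n(e_j)\big).$$
Note that $\widehat V\ge0$ by the Cauchy--Schwarz inequality.

\begin{prop}\label{propLap}
Assume (\ref{basic}). For large $n$ there are events $\Omega_n$ with $\PP(\Omega_n^c)\lesssim n^{-1/3}$ on which
$$\log n\lesssim\widehat m\le\frac{\log n}{16d},\qquad\max_{k\in\{0,\ldots,\widehat m\}^d}\big|(\widehat\kappa_n-\kappa)\big(k/\sqrt{\widehat m}\big)\big|\le2n^{-1/4}.$$
\end{prop}

\begin{proof}
By (\ref{LK}),
$$V(\lambda):=\kappa(2\lambda)-2\kappa(\lambda)=\langle\lambda,\Sigma\lambda\rangle+\int\big(1-e^{-\langle\lambda,z\rangle}\big)^2\,\nu(dz).$$
Set $V_*=\sum_jV(e_j)\le dM$. For $m\ge1$, $\lambda\in[0,\sqrt m]^d$ and $z\in\R^d_+$ we have
$$\langle\lambda,\Sigma\lambda\rangle\le dm\tr\Sigma,\qquad0\le1-e^{-\langle\lambda,z\rangle}\le\sqrt m\sum_j(1-e^{-z_j}),$$
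and therefore $V(\lambda)\le dmV_*$.

Put $\overline m=(\log n)/(16d(1\vee V_*))$, which is at least $4$ for large $n$. Let $\Omega_n$ be the event that
$$\big|e^{\widehat\kappa_n(\lambda)-\kappa(\lambda)}-1\big|\le n^{-1/4}$$
for all $\lambda=k/\sqrt m$ with integers $4\le m\le\overline m$ and $k\in\{0,\ldots,m\}^d$. At each of these points, $e^{\widehat\kappa_n(\lambda)-\kappa(\lambda)}$ has mean one and variance at most $e^{V(\lambda)}/n\le n^{-15/16}$. Chebyshev's inequality yields
$$\PP(\Omega_n^c)\le(\overline m+1)^{d+1}n^{-7/16}\lesssim n^{-1/3}.$$
On $\Omega_n$ we have $|\widehat\kappa_n-\kappa|\le2n^{-1/4}$ at all these points. The points with $m=4$ include $e_j$ and $2e_j$, so that $|\widehat V-V_*|\le1$ for large $n$. This implies $\log n\lesssim\widehat m\le\overline m$, and the claim follows.
\end{proof}

Next, fix an even Schwartz function $K:\R\to\R$ such that $\FT K$ is nonincreasing on $\R_+$, equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Write $K_g=g^{-1}K(\cdot/g)$ and $\overline K(t)=\int_{-\infty}^tK$. Since $\FT K=1$ near zero,
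\begin{equation}\label{repro}
K_g*P=P\quad\text{for every polynomial }P.
\end{equation}
Fourier inversion gives $\overline K(t)=\frac12+\frac1\pi\int_1^2\mathrm{Si}(\xi t)\,|(\FT K)'(\xi)|\,d\xi$, where $\mathrm{Si}(x)=\int_0^xy^{-1}\sin y\,dy$ is bounded by $\pi$ in modulus. Hence $|\overline K|\le\frac32$.

For an integer $m\ge4$, set
$$h=m^{-3/4},\qquad\delta=\tfrac12m^{-1/4},\qquad\ell=\tfrac\pi2m^{1/4},\qquad I=\big[m^{-1/4},\tfrac12m^{1/4}\big],$$
and parametrize the jump sizes $z\in\R_+$ by
$$z=\zeta(v)=-2\sqrt m\,\log\cos(m^{-1/4}v),\qquad0\le v<\ell.$$
The map $\zeta$ is increasing and $\zeta(v)\ge v^2$. By the power series of $\log\cos$, it converges to $v^2$ as $m\to\infty$, locally uniformly and together with all derivatives. For $y=e^{-\zeta(v)/\sqrt m}=\cos^2(m^{-1/4}v)$ we have
\begin{equation}\label{cheb}
T_k(2y-1)=\cos(k\pi v/\ell).
\end{equation}
For $g\in\{h,2h\}$ and $w\in\R$, define the polynomials
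\begin{align*}
Q_{g,w}(y)&=1-\frac w\ell-\sum_{k=1}^m\FT K\Big(\frac{gk\pi}\ell\Big)\frac{2\sin(k\pi w/\ell)}{k\pi}\,T_k(2y-1),\\
p_{g,w}(y)&=Q_{g,w}(y)-\sum_{i=0}^2\frac{Q_{g,w}^{(i)}(1)}{i!}(y-1)^i.
\end{align*}
The triple zero of $p_{g,w}$ at $y=1$ will remove the drift and the Brownian part.

\begin{lem}\label{lemPoly}
Let $g\in\{h,2h\}$ and $w\in I$. For all $0\le v<\ell$ and $z=\zeta(v)$,
\begin{equation}\label{approx}
\Big|p_{g,w}\big(e^{-z/\sqrt m}\big)-\overline K\Big(\frac{v-w}g\Big)\one_{\{v\ge\delta\}}\Big|\le\negl\,(1\wedge z^2).
\end{equation}
Moreover, the moduli of the coefficients of $p_{g,w}$ sum to $O(6^m)$.
\end{lem}

\begin{proof}
Let $\chi$ be the even $2\ell$-periodic function that agrees with $\one_{[w,\ell]}$ on $[0,\ell]$. Its Fourier series is
$$1-\frac w\ell-\sum_{k\ge1}\frac{2\sin(k\pi w/\ell)}{k\pi}\cos(k\pi v/\ell).$$
For $k>m$ we have $gk\pi/\ell\ge2k/m>2$. Thus (\ref{cheb}) gives $Q_{g,w}(y)=(K_g*\chi)(v)$ for $y=e^{-z/\sqrt m}$. The functions $\chi$ and $\one_{[w,\infty)}$ agree on $(-w,2\ell-w)$. The distance from $v$ to the complement of this interval is at least $m^{-1/4}\ge g\sqrt m/2$. As $K$ is a Schwartz function,
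\begin{equation}\label{Qapprox}
Q_{g,w}(y)=\overline K\Big(\frac{v-w}g\Big)+\negl.
\end{equation}

If $v\le\delta$, then $(v-w)/g\le-\sqrt m/4$, and so $Q_{g,w}(y)=\negl$. These $v$ correspond to an interval of values $y$ with right endpoint $1$ and length $\sin^2(1/(2\sqrt m))\ge1/(8m)$. By Markov's inequality, the first three derivatives of $Q_{g,w}$ are also $\negl$ on this interval. Taylor's formula yields $|p_{g,w}(y)|\le\negl(1-y)^3$ there. Since $1-y\le1\wedge z$, this is (\ref{approx}) for $v<\delta$.

We have also shown that the coefficients of $Q_{g,w}-p_{g,w}$ are $\negl$. If $v\ge\delta$, then $1\wedge z^2\ge\delta^4=1/(16m)$, so that (\ref{approx}) follows from (\ref{Qapprox}).

Finally, all zeros of $T_k(2y-1)$ are positive. Its coefficients therefore alternate in sign, and their moduli sum to $|T_k(-3)|\le6^k$. This proves the last claim.
\end{proof}

\section{Estimation of the L\'evy copula}\label{secEst}

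\subsection{The assumptions}

From now on, $0<a<b<\infty$ are fixed.

\begin{assum}\label{ass}
For $r,s\ge1$, $R>2$ and $M>0$, the class $\mathcal L(r,s,R,M)$ consists of all triplets $(\Sigma,\nu,\alpha)$ such that
\begin{itemize}
\item[(i)] $\nu(\R^d\setminus\R_+^d)=0$,
\item[(ii)] $\tr\Sigma+\int1\wedge|z|^2\,\nu(dz)\le M$,
\item[(iii)] $U_j(2/R)\ge2b$, $U_j(R/2)\le a/2$ and $\|U_j\|_{r,[1/R,R]}\le M$ for $j=1,\ldots,d$,
\item[(iv)] $\|\Cop\|_{s,[a/2,2b]^d}\le M$.
\end{itemize}
\end{assum}

\begin{rem}\label{remAss}
By (iii), the range of each $U_j$ contains $[a/2,2b]$, so that (iv) makes sense. Every triplet satisfies (ii) for large $M$. By (\ref{lip}), the same holds for (iv) with $s=1$. Condition (P4) implies (iii) with $r=1$ and suitable $R$ and $M$. Hence each triplet covered by (\ref{palmes}) lies in some class $\mathcal L(1,1,R,M)$. We need no moments, no Lebesgue density of $\nu$, no decay of a Fourier transform and no lower bound for $|U_j'|$.
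\end{rem}

\subsection{Estimating the tail integrals}

In the rest of Section \ref{secEst} we take $m=\widehat m$, and $h,\delta,\ell,I,\zeta$ refer to this value. In the variable $v$, the tail integrals cut off near the origin are
$$F_j(v)=U_j\big(\zeta(v\vee\delta)\big),\quad v\in\R,\qquad F(v)=U\big(\zeta(v_1\vee\delta),\ldots,\zeta(v_d\vee\delta)\big),\quad v\in\R^d.$$
They are set to zero if an argument is at least $\ell$. Since $\zeta(\delta)\ge\delta^2$, condition (\ref{basic}) gives
\begin{equation}\label{crude}
0\le F_j\le16Mm,\qquad0\le F\le16Mm.
\end{equation}
For a polynomial $p(y)=\sum_{k\in\{0,\ldots,m\}^d}c_ky_1^{k_1}\cdots y_d^{k_d}$, write
$$\widehat\nu_n[p]=\sum_kc_k\,\widehat\kappa_n(k/\sqrt m).$$
Our estimators of $F_j$ and $F$ are
$$\widehat F_{j,g}(w)=\widehat\nu_n\big[p_{g,w}(y_j)\big],\quad w\in\R,\qquad\widehat F(w)=\widehat\nu_n\Big[\prod_{j=1}^dp_{2h,w_j}(y_j)\Big],\quad w\in\R^d,$$
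where $g\in\{h,2h\}$. They are continuous in $w$. Up to a negligible error they are kernel smoothed tail integrals with a bandwidth of order $(\log n)^{-3/4}$:

\begin{theorem}\label{thmTail}
Assume (\ref{basic}). On $\Omega_n$ we have, for all $j$ and $g\in\{h,2h\}$,
$$\sup_{I}\big|\widehat F_{j,g}-K_g*F_j\big|=\negl,\qquad\sup_{I^d}\big|\widehat F-K_{2h}^{\otimes d}*F\big|=\negl.$$
\end{theorem}

\begin{proof}
Let $p$ be one of the polynomials in the definition of the estimators, with $w\in I$ or $w\in I^d$, and set
$$f(z)=p\big(e^{-z_1/\sqrt m},\ldots,e^{-z_d/\sqrt m}\big)=\sum_kc_ke^{-\langle k,z\rangle/\sqrt m}.$$
The function $f$ and its derivatives of order one and two vanish at $z=0$. This means $\sum c_k=0$, $\sum c_kk=0$ and $\sum c_kkk^\top=0$. Hence (\ref{LK}) yields
$$\sum_kc_k\,\kappa(k/\sqrt m)=\int f\,d\nu.$$
On $\Omega_n$ we have $n\ge e^{16dm}$. Proposition \ref{propLap} and Lemma \ref{lemPoly} therefore give
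$$\Big|\widehat\nu_n[p]-\int f\,d\nu\Big|\lesssim6^{dm}n^{-1/4}\le(6e^{-4})^{dm}=\negl.$$

By (\ref{approx}), all factors of $f$ are bounded on $\R_+^d$. Replace them one at a time by
\begin{equation}\label{fubini}
\overline K\Big(\frac{v_j-w_j}g\Big)\one_{\{v_j\ge\delta\}}=\int K_g(w_j-t)\one_{\{v_j\ge t\vee\delta\}}\,dt,\qquad v_j=\zeta^{-1}(z_j).
\end{equation}
By (\ref{approx}) and (\ref{basic}), this changes $\int f\,d\nu$ by $\negl$. By Fubini's theorem, the resulting integral is $(K_g*F_j)(w)$ or $(K_{2h}^{\otimes d}*F)(w)$, respectively.
\end{proof}

\subsection{Inverting the margins}

We now work at the scale $h$ around an estimated quantile. For a function $f$ on $\R$ or $\R^d$, we write
$$f\preceq\varepsilon\quad:\iff\quad|f(t)|\lesssim\varepsilon(1+|t|)^N\ \text{ for all $t$ and some fixed $N$.}$$
Such bounds can be added and multiplied, and convolution with $K$ or $K_2$ preserves them. They can also be checked locally:
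\begin{itemize}
\item[(L)] Let $\beta,\beta',\epsilon>0$ be fixed. If $f\preceq h^{-\beta'}$ and $f\one_{\{|t|\le h^{-\epsilon}\}}\preceq h^\beta$, then $f\preceq h^\beta$.
\end{itemize}
Indeed, $h^{-\beta'}\le h^\beta|t|^{(\beta+\beta')/\epsilon}$ for $|t|>h^{-\epsilon}$. In our applications, the first condition in (L) comes from (\ref{crude}) and $m=h^{-4/3}$.

For $u>0$, define
$$\widehat w_j(u)=\max\{w\in I:\widehat F_{j,2h}(w)\ge u\},$$
with the value $\min I$ if the set is empty. Suppressing $u$ in the notation, put
$$G_j(t)=F_j(\widehat w_j(u)+ht)-u,\qquad\widehat G_j(t)=\Big[\widehat F_{j,h}(\widehat w_j(u)+ht)-u\Big]_{-1}^1,\qquad t\in\R,$$
where $[\,\cdot\,]_x^y$ denotes the projection onto the interval $[x,y]$. Observe that $\widehat G_j$ uses the finer bandwidth $h$.

\begin{lem}\label{lemLoc}
Let Assumptions \ref{ass} (i)--(iii) hold and let $n$ be large. On $\Omega_n$, for every $j$ and $u\in[a,b]$, we have $2/R\le\zeta(\widehat w_j(u))\le3R/4$ and
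\begin{equation}\label{centred}
(K_2*G_j)(0)=\negl.
\end{equation}
Furthermore, there is a polynomial $P$ of degree less than $r$ with $P(0)=0$ such that
\begin{equation}\label{local}
P\preceq h,\qquad G_j-P\preceq h^r,\qquad\widehat G_j-K*G_j\preceq h^{2r}.
\end{equation}
In particular, $G_j\preceq h$, $\widehat G_j\preceq h$ and $\widehat G_j-P\preceq h^r$.
\end{lem}

\begin{proof}
Let $w_-=\zeta^{-1}(2/R)$ and $w_+=\zeta^{-1}(3R/4)$. Recall that $\zeta\to v^2$ with all derivatives. For some fixed $c>0$ and large $m$, the interval $[w_--c,w_++c]$ therefore lies in $I$, and $F_j$ has a bounded H\"older norm of order $r$ on it. For $w\in[w_-,w_+]$, Taylor's formula and (L) yield
\begin{equation}\label{taylor}
F_j(w+ht)-F_j(w)-P(t)\preceq h^r,\qquad P(t)=\sum_{1\le k<r}\frac{F_j^{(k)}(w)}{k!}(ht)^k\preceq h.
\end{equation}
Together with (\ref{repro}) and Theorem \ref{thmTail}, this gives
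\begin{equation}\label{bias}
\widehat F_{j,2h}(w)=F_j(w)+O(h^r),\qquad w_-\le w\le w_+.
\end{equation}
In particular $\widehat F_{j,2h}(w_-)\ge2b-O(h^r)>b$.

Now let $w\in I$ with $w\ge w_+$. By (\ref{fubini}),
$$(K_{2h}*F_j)(w)=\int\overline K\Big(\frac{v_j-w}{2h}\Big)\one_{\{v_j\ge\delta\}}\,\nu(dz).$$
The region $z_j\ge R/2$ contributes at most $\frac32\cdot\frac a2$. On the remaining region we have $w-v_j\gtrsim1$, so that it contributes $\negl$ by (\ref{crude}). Hence $\widehat F_{j,2h}(w)<a$.

By continuity, $\widehat w_j(u)\in[w_-,w_+]$ and $\widehat F_{j,2h}(\widehat w_j(u))=u$. Theorem \ref{thmTail} now gives (\ref{centred}), and (\ref{taylor}) and (\ref{bias}) at $w=\widehat w_j(u)$ give the first two bounds in (\ref{local}).

It follows that
$$(K_h*F_j)(\widehat w_j(u)+ht)-u=(K*G_j)(t)\preceq h.$$
If $\epsilon>0$ is small enough and $|t|\le h^{-\epsilon}$, this quantity is $o(1)$ and $\widehat w_j(u)+ht\in I$. For such $t$, Theorem \ref{thmTail} shows that the projection in $\widehat G_j$ is inactive and that $\widehat G_j(t)-(K*G_j)(t)=\negl$. An application of (L) completes the proof of (\ref{local}). The last assertions follow with (\ref{repro}).
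\end{proof}

By (\ref{sklar}), the function $F$ near the estimated quantiles is $\Cop(u_1+G_1(t_1),\ldots,u_d+G_d(t_d))$. To extract $\Cop(u)$ from it, we look for combinations of translates of $K_2$ that nearly annihilate all powers of $G_j$. For given $j$ and $u$, set
$$\widehat\mu_k=K_2*(\widehat G_j^{\,k}),\qquad\mathcal B=\Big\{\beta\in\R^{m+1}:\sum_{i=0}^m\beta_i=1,\ \sum_{i=0}^m|\beta_i|\le2\Big\}.$$
Let $(\widehat\beta_{j,i}(u))_{0\le i\le m}$ be the minimizer over $\mathcal B$ of
$$D(\beta)=\max_{1\le k\le m}\Big|\sum_{i=0}^m\beta_i\,\widehat\mu_k(i/m)\Big|$$
that has the smallest Euclidean norm. Minimizing $D$ is a finite linear program which depends only on the data. The resulting kernel is
$$\omega_j(t)=\sum_{i=0}^m\widehat\beta_{j,i}(u)\,K_2(t-i/m).$$
It satisfies $\int\omega_j=1$ and $|\omega_j(t)|\lesssim(1+|t|)^{-N}$ for every $N$.

\begin{prop}\label{propWeights}
In the situation of Lemma \ref{lemLoc}, we have for every fixed integer $k\ge1$
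$$\Big|\int\omega_j(t)\,G_j(t)^k\,dt\Big|\lesssim h^{2r}.$$
\end{prop}

\begin{proof}
We drop the index $j$. The first step compares $\widehat\mu_k$ with $\mu_k=K_2*(G^k)$, and the second bounds the minimum of $D$.

\step1 We show that
\begin{equation}\label{mom}
\sup_{0\le\tau\le1}|\widehat\mu_k(\tau)-\mu_k(\tau)|\lesssim h^{2r}.
\end{equation}
Write $G=P+\rho$ with $\rho\preceq h^r$. By (\ref{repro}) and (\ref{local}), $\widehat G-P-K*\rho\preceq h^{2r}$. The binomial formula gives
$$\widehat G^{\,k}-G^k-kP^{k-1}(K*\rho-\rho)\preceq h^{2r}.$$
The Schwartz function $f(t)=K_2(\tau-t)P(t)^{k-1}$ has a Fourier transform supported in $[-1,1]$, where $\FT K=1$. Thus $K*f=f$, and since $K$ is even,
$$\int f\,(K*\rho-\rho)=\int(K*f-f)\,\rho=0.$$
This proves (\ref{mom}).

\step2 We show that $\min_{\mathcal B}D\lesssim h^{2r}$. Let $L=\lceil2r\rceil$. As $|\widehat G|\le1$ and $\widehat G\preceq h$, we have
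$$\sup_{k\ge L}\,\sup_{0\le\tau\le1}|\widehat\mu_k(\tau)|\le\sup_{0\le\tau\le1}\int|K_2(\tau-t)|\,|\widehat G(t)|^L\,dt\lesssim h^{2r}.$$
So only the orders $k\le L$ need attention. Choose $\tau^*\in[0,1]$ at which $|P|$ is maximal on $[0,1]$, and put $\lambda=P(\tau^*)$. The degree of $P$ is bounded, so its coefficients are $O(|\lambda|)$. Let $B\ge1$ be a constant to be chosen.

Suppose first that $|\lambda|>Bh^r$. The polynomial $P_0=P/\lambda$ has bounded coefficients, $P_0(0)=0$ and $P_0(\tau^*)=1$. By the intermediate value theorem, there are points $\tau_0=0,\tau_1,\ldots,\tau_L$ in $\{0,\frac1m,\ldots,1\}$ with $P_0(\tau_i)=i/L+O(1/m)$. From $\widehat G-P\preceq h^r$ we obtain $(\widehat G/\lambda)^k-P_0^k\preceq1/B$ for $k\le L$, with constants independent of $B$. With (\ref{repro}) it follows that
$$W_{ki}:=\lambda^{-k}\widehat\mu_k(\tau_i)=(i/L)^k+O(1/B+1/m),\qquad0\le k,i\le L,$$
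where $\widehat\mu_0=1$ and $0^0=1$. The Vandermonde matrix $((i/L)^k)_{k,i}$ is invertible and maps $e=(1,0,\ldots,0)^\top$ to itself. We can therefore fix $B$ such that, for large $m$, the matrix $W$ is invertible and $W^{-1}e$ has $\ell^1$-norm at most $2$. Placing the entries of $W^{-1}e$ at the nodes $\tau_i$ gives a vector $\beta\in\mathcal B$ with $\sum_i\beta_i\widehat\mu_k(i/m)=0$ for $1\le k\le L$.

Suppose now that $|\lambda|\le Bh^r$. Then $\widehat G\preceq h^r$, whence $|\widehat\mu_k(0)|\lesssim h^{2r}$ for $2\le k\le L$. By (\ref{centred}) and (\ref{mom}), the same holds for $k=1$. In this case we take $\beta=(1,0,\ldots,0)$.

\medskip
Finally, $\int\omega\,G^k=\sum_i\widehat\beta_i\,\mu_k(i/m)$. For $m\ge k$, Step 1 bounds its modulus by $D(\widehat\beta)+O(h^{2r})$, and Step 2 yields the claim.
\end{proof}

We are ready to define the estimator. For $u\in(0,\infty)^d$, write $\widehat w(u)=(\widehat w_1(u_1),\ldots,\widehat w_d(u_d))$ and set
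\begin{equation}\label{estimator}
\widehat\Cop_n(u)=\Bigg[\sum_{i\in\{0,\ldots,m\}^d}\ \prod_{j=1}^d\widehat\beta_{j,i_j}(u_j)\ \widehat F\Big(\widehat w(u)+\frac{hi}m\Big)\Bigg]_0^{\min_ju_j}.
\end{equation}
This definition involves none of $a,b,r,s,R,M$. The estimator is a Borel function of $u$ and the data jointly, so the suprema below are universally measurable. Our main result is the following.

\begin{theorem}\label{thmMain}
Let $d\ge2$, $0<a<b<\infty$, $r,s\ge1$, $R>2$ and $M>0$. There is a constant $C$ such that, for all $n\ge2$,
$$\sup_{(\Sigma,\nu,\alpha)\in\mathcal L(r,s,R,M)}\EE_{\Sigma,\nu,\alpha}\sup_{u\in[a,b]^d}\big|\widehat\Cop_n(u)-\Cop(u)\big|\le C\,(\log n)^{-\frac34\min(s,2r)}.$$
\end{theorem}

\begin{proof}
By (\ref{lip}), the error never exceeds $b$, and the projection in (\ref{estimator}) does not increase it. We may thus assume that $n$ is large, and $\Omega_n^c$ contributes $O(n^{-1/3})$ to the risk.

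Work on $\Omega_n$, fix $u\in[a,b]^d$, and let $G_j$ and $\omega_j$ belong to the level $u_j$. By Lemma \ref{lemLoc}, all points $\widehat w(u)+hi/m$ lie in $I^d$. By Theorem \ref{thmTail}, the sum in (\ref{estimator}) equals
\begin{equation}\label{integral}
\int_{\R^d}F(\widehat w(u)+ht)\prod_{j=1}^d\omega_j(t_j)\,dt+\negl.
\end{equation}
Recall that $G_j\preceq h$. If $\epsilon>0$ is small enough and $|t|\le h^{-\epsilon}$, then $u_j+G_j(t_j)\in[a/2,2b]$ for all $j$, and (\ref{sklar}) reads
$$F(\widehat w(u)+ht)=\Cop\big(u_1+G_1(t_1),\ldots,u_d+G_d(t_d)\big).$$
Assumption \ref{ass} (iv), Taylor's formula and (L) give, in multi-index notation,
$$F(\widehat w(u)+ht)-\sum_{|k|<s}\frac{\partial^k\Cop(u)}{k!}\prod_{j=1}^dG_j(t_j)^{k_j}\preceq h^s.$$
Hence (\ref{integral}) equals
$$\sum_{|k|<s}\frac{\partial^k\Cop(u)}{k!}\prod_{j=1}^d\int\omega_j\,G_j^{k_j}+O(h^s).$$
The term with $k=0$ is $\Cop(u)$. Every other term is $O(h^{2r})$ by Proposition \ref{propWeights}. These bounds are uniform in $u$, and $h=m^{-3/4}\lesssim(\log n)^{-3/4}$ on $\Omega_n$.
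\end{proof}

In view of Remark \ref{remAss}, we obtain the following improvement of (\ref{palmes}).

\begin{cor}\label{corMain}
Suppose that $\nu$ is concentrated on $\R_+^d$ and that each $U_j$ is locally Lipschitz on $(0,\infty)$ with $U_j(0+)=\infty$. This holds in particular under {\rm(P1)} and {\rm(P4)}. Then, for all $0<a<b<\infty$,
$$\sup_{u\in[a,b]^d}|\widehat\Cop_n(u)-\Cop(u)|=O_P\big((\log n)^{-3/4}\big).$$
If, in addition, $\Cop$ is twice continuously differentiable on $(0,\infty)^d$, the error is $O_P((\log n)^{-3/2})$.
\end{cor}

\begin{rem}
The linear program matters only if $\min(s,2r)>2$. For $\omega_j=K_2$, Lemma \ref{lemLoc} gives $\int\omega_jG_j^k=O(h^2)$ for all $k\ge1$. The proof of Theorem \ref{thmMain} then shows that the plain plug-in estimator $\widehat F(\widehat w(u))$ has an error of order $h^{\min(s,2)}$ on $\Omega_n$. So it attains both rates of Corollary \ref{corMain}.
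\end{rem}

\section{The lower bounds}\label{secLow}

In this section $\Sigma$ is the identity matrix $\mathrm{Id}$, the number $n$ is large, and
$$m=\lceil2\log n\rceil,\qquad h=m^{-3/4},\qquad H=\tfrac14\sqrt m.$$
We write $x=(x_1,x')$, $S'=x_2+\cdots+x_d$ and $S=x_1+S'$. The following lemma transfers the moment matching argument of \cite{CaiLow,WuYan} to L\'evy measures.

\begin{lem}\label{lemTV}
Let $\nu,\nu'$ be L\'evy measures with $\nu'-\nu=\sigma(x)\,dx$, where $\|\sigma\|_{L^1}\lesssim1$ and $\int\sigma=0$. Put $\alpha'=\int_{|x|\le1}x\,\sigma(x)\,dx$. The total variation distance $\mathrm{TV}_n$ between the laws of $(X_1,\ldots,X_n)$ under $(\mathrm{Id},\nu,0)$ and $(\mathrm{Id},\nu',\alpha')$ satisfies
\begin{equation}\label{tv}
\mathrm{TV}_n\lesssim n\,\|\gamma*_1\sigma\|_{L^1},
\end{equation}
where $\gamma$ is the standard normal density and $*_1$ is convolution in $x_1$. If, moreover, $\sigma$ vanishes for $x_1\notin[0,H]$ and
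\begin{equation}\label{match}
\int x_1^k\,\sigma(x_1,x')\,dx_1=0\quad\text{for all $x'$ and $0\le k\le m$,}
\end{equation}
then $\mathrm{TV}_n\to0$.
\end{lem}

\begin{proof}
The two characteristic exponents differ by $\FT\sigma$. The laws $\mu,\mu'$ of one increment are therefore related by $\mu'=\mu*\sum_{k\ge0}\sigma^{*k}/k!$. As $\mu$ has a standard normal convolution factor in the first coordinate, $\mu'-\mu$ has total variation norm at most $e^{\|\sigma\|_{L^1}}\|\gamma*_1\sigma\|_{L^1}$. This gives (\ref{tv}).

The Hermite polynomials satisfy $\gamma(y-x)=\gamma(y)\sum_k\mathrm{He}_k(y)x^k/k!$ and $\int|\mathrm{He}_k|\gamma\le\sqrt{k!}$. Using (\ref{match}) and $k!\ge(k/e)^k$, we get
$$\|\gamma*_1\sigma\|_{L^1}\le\|\sigma\|_{L^1}\sum_{k>m}\frac{H^k}{\sqrt{k!}}\lesssim\sum_{k>m}\Big(\frac e{16}\Big)^{k/2}\le2^{-m}\le n^{-2\log2}.$$
Since $2\log2>1$, the lemma follows.
\end{proof}

To arrange (\ref{match}), we use the substitution
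$$\theta(x)=\sqrt H\arcsin\sqrt{x/H},\qquad0\le x\le H.$$
It converges to $\sqrt x$ with all derivatives, locally uniformly on $(0,\infty)$. The polynomials of degree at most $m$ are spanned by
\begin{equation}\label{tk}
t_k(x)=T_k(1-2x/H)=\cos(\xi_k\theta(x)),\qquad\xi_k=2k/\sqrt H\le4/h,\qquad0\le k\le m.
\end{equation}
Let $q=\lceil r\vee s\rceil+2$. Lemma \ref{lemDual} in the appendix provides functions $\pi_0,\ldots,\pi_m\in\mathcal C^q(\R)$, supported in $[0,H]$, with $\int\pi_kt_l=\one_{\{k=l\}}$, whose derivatives up to order $q$ are bounded by a fixed power of $m$. Set
$$\Pi f=\sum_{k=0}^m\Big(\int ft_k\Big)\pi_k$$
for $f$ supported in $[0,H]$. Then all moments of $f-\Pi f$ up to order $m$ vanish. If $\max_k|\int ft_k|=\negl$, then $\Pi f$ and its first $q$ derivatives are $\negl$.

All hypotheses will be perturbations of one L\'evy measure $\nu^0$. Let
$$\phi(x)=x^{-1}(1+x)^{-9},\qquad x>0.$$
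The Leibniz rule gives $(-1)^k\phi^{(k)}(x)\asymp x^{-1-k}(1+x)^{-9}$. Let $\nu^0$ have the density
\begin{equation}\label{f0}
f_0(x)=(-1)^d\phi^{(d)}(S)\gtrsim(1+S)^{-10-d},\qquad x\in\R_+^d\setminus\{0\}.
\end{equation}
This is a L\'evy measure with finite ninth moment. Its tail integral is $U^0(x)=\phi(S)$, all its margins equal $\phi$, and its L\'evy copula $\Cop^0(u)=\phi(\sum_j\phi^{-1}(u_j))$ is smooth. Choose $R_0>2$ with $\phi(2/R_0)>2b$ and $\phi(R_0/2)<a/4$, and put
$$x^*=\phi^{-1}(a),\qquad u^*=(a,\ldots,a).$$

\begin{theorem}\label{thmLow}
Let $d\ge2$, $r,s\ge1$ and $R\ge R_0$. For all sufficiently large $M$ there is a constant $c>0$ such that
$$\liminf_{n\to\infty}\ \inf_{\widetilde\Cop_n}\ \sup_{(\Sigma,\nu,\alpha)\in\mathcal L(r,s,R,M)}\PP_{\Sigma,\nu,\alpha}\Big(\big|\widetilde\Cop_n(u^*)-\Cop(u^*)\big|\ge c\,(\log n)^{-\frac34\min(s,2r)}\Big)\ge\frac12,$$
where the infimum extends over all estimators based on $X_1,\ldots,X_n$. Hence the rate in Theorem \ref{thmMain} is the minimax rate, even at a single point and even if $\Sigma$ is known.
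\end{theorem}

\begin{proof}
If two values of $\Cop(u^*)$ differ by $2\varepsilon$, every estimator errs by at least $\varepsilon$ with probability at least $(1-\mathrm{TV}_n)/2$ under one of the two triplets. It therefore suffices to find two pairs of triplets in the class with $\mathrm{TV}_n\to0$, one separated by a multiple of $h^s$ and one by a multiple of $h^{2r}$.

We specify L\'evy measures $\nu^i$ on $\R_+^d$ through functions $U^i$ on $\R_+^d\setminus\{0\}$. In each case $U^i(x)$ is the integral of $(-1)^d\partial_1\cdots\partial_dU^i$ over $\prod_j[x_j,\infty)$. We have to check that this density is nonnegative. The $j$-th margin is then $U^i(x_je_j)$.

Fix a smooth function $A:\R\to[0,1]$ with compact support in $(0,\infty)$ and $A=1$ on $[1/R,R]$. Let $\epsilon>0$ be a small constant. We use twice that $\|f^{(k)}\|_\infty\lesssim h^{-k}$ for all $k\le\lceil\beta\rceil$ implies that $h^\beta f$ has a bounded H\"older norm of order $\beta$.

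\step1 \textit{The term $h^s$.} Let $\eta$ be a real, even Schwartz function with $\eta(0)=1$ and $\supp\FT\eta\subseteq\{5\le|\xi|\le6\}$. Set
$$\psi_0(x)=A(x)\,\theta'(x)\,\eta\Big(\frac{\theta(x)-\theta(x^*)}h\Big),\qquad\psi=\psi_0-\Pi\psi_0.$$
Since $A=1$ near $x^*$, the substitution $w=\theta(x)$ gives
$$\int\psi_0t_k=\int_\R\eta\Big(\frac{w-\theta(x^*)}h\Big)\cos(\xi_kw)\,dw+\negl=\negl,$$
where the last integral vanishes because $h\xi_k\le4$. Thus $\Pi\psi_0$ and its first $q$ derivatives are $\negl$. Define
$$U^1(x)=\phi(S)+\epsilon h^s\psi(x_1)\prod_{j=2}^dA(x_j).$$
The corresponding density is $f_0+\sigma$ with $\sigma(x)=(-1)^d\epsilon h^s\psi'(x_1)\prod_{j\ge2}A'(x_j)$.

The part of $\sigma$ that comes from $\psi_0$ is $O(\epsilon h^{s-1})=O(\epsilon)$ and is supported in a fixed compact set. The part that comes from $\Pi\psi_0$ is $\negl$, and by (\ref{f0}) it is supported where $f_0\gtrsim H^{-10-d}$. Hence $|\sigma|\le f_0/2$ for small $\epsilon$ and large $n$, and $\|\sigma\|_{L^1}\lesssim1$. Integration by parts gives (\ref{match}), so that Lemma \ref{lemTV} applies to $\nu^0$ and $\nu^1$.

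As $\psi(0)=A(0)=0$, all margins of $\nu^1$ equal $\phi$. Consequently
$$\Cop^1(u)=\Cop^0(u)+\epsilon h^s\psi(\phi^{-1}(u_1)),\qquad u\in[a/2,2b]^d.$$
This function has a bounded H\"older norm of order $s$. So both triplets lie in $\mathcal L(r,s,R,M)$ if $M$ is large enough, and
$$\Cop^1(u^*)-\Cop^0(u^*)=\epsilon h^s\big(\theta'(x^*)+o(1)\big)\gtrsim h^s.$$

\step2 \textit{The term $h^{2r}$: construction.} We let the first margin oscillate, which leaves the copula unchanged, and compare the result with its average over the phase. Put
\begin{gather*}
J(x,\vartheta)=\phi\big(S+\epsilon h^rA(x_1)\cos\vartheta\big),\\
U^2(x)=J\big(x,5\theta(x_1)/h\big),\qquad\overline U(x)=\frac1{2\pi}\int_0^{2\pi}J(x,\vartheta)\,d\vartheta,
\end{gather*}
where both functions equal $\phi(S)$ for $x_1\notin\supp A$. With $\Pi$ acting on the variable $x_1$, set
$$\Delta=U^2-\overline U,\qquad U^3=\overline U+\Pi\Delta.$$

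We have $U^2(x)=U^0(\Lambda(x_1),x')$ with $\Lambda(x_1)=x_1+\epsilon h^rA(x_1)\cos(5\theta(x_1)/h)$. Since $r\ge1$, a small $\epsilon$ ensures $\frac12\le\Lambda'\le2$, and $\Lambda$ is a bijection of $\R_+$. Therefore $\nu^2$ has the density $\Lambda'(x_1)f_0(\Lambda(x_1),x')\asymp f_0(x)$ and the L\'evy copula $\Cop^0$. Its first margin $\phi\circ\Lambda$ converges to $\phi$ and has a bounded H\"older norm of order $r$ on $[1/R,R]$. Its other margins equal $\phi$. Thus $\nu^2$ satisfies Assumptions \ref{ass} for large $M$. The same argument for each fixed $\vartheta$ shows that the density belonging to $\overline U$ is $\asymp f_0$.

Next we bound $\Pi\Delta$. Let $J_l(x)$ be the Fourier coefficients of $J(x,\cdot)$, so that
$$\Delta(x)=\sum_{l\ne0}J_l(x)\,e^{5il\theta(x_1)/h}.$$
For $l\neq0$, the coefficient $J_l$ is a function of $(x_1,S')$ that vanishes for $x_1\notin\supp A$. Every term of $\partial_\vartheta^2J$ contains $\phi'$ or $\phi''$. Two integrations by parts in $\vartheta$ therefore give, for all fixed $i,j\ge0$,
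$$|\partial_{x_1}^i\partial_{S'}^jJ_l|\lesssim l^{-2}(1+S')^{-11-j}.$$
Substitute $w=\theta(x_1)$ in $\int\Delta\,t_k\,dx_1$. By (\ref{tk}), all frequencies $5l/h\pm\xi_k$ have modulus at least $1/h$. Repeated integration by parts in $w$ shows that
$$\Big|\partial_{S'}^j\int\Delta\,t_k\,dx_1\Big|\le\negl(1+S')^{-11-j},$$
and hence
\begin{equation}\label{PiDelta}
|\partial_{x_1}^i\partial_{S'}^j\Pi\Delta|\le\negl\,(1+S')^{-11-j}\,\one_{[0,H]}(x_1),\qquad i\le q.
\end{equation}
Take $i=1$ and $j=d-1$, and note that $f_0\gtrsim H^{-10-d}(1+S')^{-10-d}$ for $x_1\le H$. It follows that the density of $\nu^3$ is $\asymp f_0$ as well.

The densities of $\nu^2$ and $\nu^3$ differ by $\sigma=(-1)^d\partial_1\cdots\partial_d(\Delta-\Pi\Delta)$, which satisfies (\ref{match}). The part of $\sigma$ that comes from $\Delta$ is $O(f_0)$ and vanishes for $x_1\notin\supp A$. Together with (\ref{PiDelta}), this gives $\|\sigma\|_{L^1}\lesssim1$. So Lemma \ref{lemTV} applies to $\nu^3$ and $\nu^2$.

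\step3 \textit{The term $h^{2r}$: separation.} Let $\varsigma=\epsilon^2h^{2r}/4$. Taylor's formula and (\ref{PiDelta}) yield
$$U^3(x)=\phi(S)+\varsigma\phi''(S)+o(\varsigma)$$
in the $\mathcal C^q$-norm on $[1/R,R]\times[0,R]^{d-1}$. In particular, the first margin is $U_1^3=\phi+\varsigma\phi''+o(\varsigma)$ on $[1/R,R]$. The other margins equal $\phi$. As $\phi'$ is bounded away from zero on $[1/R,R]$, the inverse of $U_1^3$ is bounded in $\mathcal C^q([a/2,2b])$. Hence $\Cop^3$ is bounded in $\mathcal C^q([a/2,2b]^d)$, and $\nu^3$ satisfies Assumptions \ref{ass} for large $M$. Moreover,
$$(U_1^3)^{-1}(a)=x^*-\varsigma\,\frac{\phi''(x^*)}{\phi'(x^*)}+o(\varsigma).$$
With $S^*=d\cdot x^*>x^*$, this gives
$$\Cop^3(u^*)-\Cop^0(u^*)=\varsigma\,\phi'(S^*)\left(\frac{\phi''(S^*)}{\phi'(S^*)}-\frac{\phi''(x^*)}{\phi'(x^*)}\right)+o(\varsigma).$$
The function $-\phi'(x)=x^{-2}(1+x)^{-9}+9x^{-1}(1+x)^{-10}$ is a sum of strictly log-convex functions and thus strictly log-convex. So $\phi''/\phi'$ is strictly increasing, and the bracket is not zero. Since $\nu^2$ has the L\'evy copula $\Cop^0$, the copulas of $\nu^2$ and $\nu^3$ differ at $u^*$ by at least a multiple of $h^{2r}$.
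\end{proof}

\begin{rem}
The pair of Step 2 also satisfies $\sup_{[1/R,R]}|U_1^2-U_1^3|\gtrsim h^r$. Hence the margins cannot be estimated uniformly on $[1/R,R]$ at a rate faster than $(\log n)^{-3r/4}$. For $s>r$, the rate of Theorem \ref{thmMain} is strictly faster than this.
\end{rem}

The additional conditions of \cite{Pal} do not lead to a better rate than $(\log n)^{-3/4}$:

\begin{cor}\label{corLow}
Let $d=2$ and $s\le2r$, for instance $r=s=1$. Then Theorem \ref{thmLow} remains true if the supremum is restricted to triplets that also satisfy {\rm(P1)--(P4)} with suitable constants independent of $n$.
\end{cor}

\begin{proof}
Only $\nu^0$ and $\nu^1$ from Step 1 are needed. Their densities are at most $\frac32f_0$ and their margins equal $\phi$. This gives (P1), (P2) with the ninth moment, and (P4).

For (P3), let $f$ be $x_1^4+x_2^4$ times one of the two densities. For $x\in(0,\infty)^2$ we have $f(x)=\int_{x_1}^\infty\int_{x_2}^\infty\partial_1\partial_2f$. Fubini's theorem and the bound $|\int_0^ye^{i\xi x}dx|\le(2+y)/(1+|\xi|)$ yield
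$$(1+|\xi_1|)(1+|\xi_2|)\,|\FT f(\xi)|\le\int_{\R_+^2}(2+y_1)(2+y_2)\,|\partial_1\partial_2f(y)|\,dy.$$
The contribution of $f_0$ to $\partial_1\partial_2f$ is $O(S^{-1}(1+S)^{-9})$, which gives a finite integral. The contribution of $\psi_0$ to the integral is at most a multiple of $h^s(\|\psi_0'\|_{L^1}+\|\psi_0''\|_{L^1})\lesssim h^{s-1}\le1$, and that of $\Pi\psi_0$ is $\negl$.
\end{proof}

Finally, we show that Assumption \ref{ass} (i) cannot be dropped. The proof is the usual one from deconvolution, cf.\ \cite{Fan,NeuRei}.

\begin{prop}\label{propTwo}
If the class is defined by Assumptions \ref{ass} (ii)--(iv) alone, the lower bound of Theorem \ref{thmLow} also holds with the rate $(\log n)^{-s/2}$.
\end{prop}

\begin{proof}
Consider the density $f(x)=f_0(|x_1|,x')$ on $\R\times\R_+^{d-1}$. It has $U(x)=\phi(S)$, $U_1=\phi$ and $U_j=2\phi$ for $j\ge2$. With $g=(\log n)^{-1/2}$ and $\eta,A$ as above, put
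$$\sigma(x)=(-1)^d\epsilon g^{s-1}\eta'\Big(\frac{x_1-x^*}g\Big)\prod_{j=2}^dA'(x_j).$$
By (\ref{f0}) we have $|\sigma|\le f$ for small $\epsilon$. Adding $\sigma$ to $f$ preserves the margins and adds $\epsilon g^s\eta((\phi^{-1}(u_1)-x^*)/g)$ to the L\'evy copula on $[a/2,2b]^d$. So both measures satisfy (ii)--(iv) for large $M$, and their copulas differ by $\epsilon g^s$ at $u^*$.

The Fourier transform of $\gamma*\eta'(\cdot/g)$ is $e^{-\xi^2/2}g\,\FT(\eta')(g\xi)$, which vanishes unless $\xi^2\ge25\log n$. This transform and its derivative have $L^2$-norms $O(n^{-12})$. The Cauchy--Schwarz inequality and Plancherel's theorem give $\|\gamma*_1\sigma\|_{L^1}=O(n^{-12})$, and (\ref{tv}) yields $\mathrm{TV}_n\to0$.
\end{proof}

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}

It remains to construct the functions $\pi_k$. We keep the notation of Section \ref{secLow} and assume $m\ge16$, so that $H\ge1$.

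\begin{lem}\label{lemDual}
For every integer $q\ge1$ there are a constant $C$, depending only on $q$, and functions $\pi_0,\ldots,\pi_m\in\mathcal C^q(\R)$ supported in $[0,H]$ such that
$$\int\pi_kt_l=\one_{\{k=l\}},\qquad\|\pi_k^{(i)}\|_\infty\le Cm^C,\qquad0\le k,l\le m,\quad0\le i\le q.$$
\end{lem}

\begin{proof}
Let $\varpi(x)=(x/H)^{q+1}(1-x/H)^{q+1}\one_{[0,H]}(x)$. This function belongs to $\mathcal C^q(\R)$, and its first $q$ derivatives are bounded uniformly in $H\ge1$. Consider the Gram matrix $\Gamma=(\int t_kt_l\varpi)_{0\le k,l\le m}$.

For $Q=\sum_kc_kt_k$, write $\|Q\|=\sup_{[0,H]}|Q|$. Parseval's identity for cosine polynomials gives $|c|^2\le2\|Q\|^2$. By Markov's inequality, $|Q|\ge\|Q\|/2$ on a subinterval of $[0,H]$ of length $H/(4m^2)$. On the middle half of this subinterval we have $\varpi\gtrsim m^{-2q-2}$. Therefore
$$\langle c,\Gamma c\rangle=\int Q^2\varpi\gtrsim m^{-2q-4}|c|^2,$$
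and the entries of $\Gamma^{-1}$ are $O(m^{2q+4})$.

The functions $\pi_k=\varpi\sum_l(\Gamma^{-1})_{kl}\,t_l$ satisfy $\int\pi_kt_l=\one_{\{k=l\}}$. Markov's inequality gives $|t_l^{(i)}|\le(2m^2)^i$ on $[0,H]$, and the bound for the derivatives follows from the Leibniz rule.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BoeMan} A.~V. den Boer and M. Mandjes. Convergence rates of Laplace-transform based estimators. \textit{Bernoulli} 23 (2017). arXiv:1409.7187.

\bibitem{BucVet} A. B\"ucher and M. Vetter. Nonparametric inference on L\'evy measures and copulas. \textit{Ann. Statist.} 41 (2013), 1485--1515.

\bibitem{CaiLow} T.~T. Cai and M.~G. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \textit{Ann. Statist.} 39 (2011), 1012--1041.

\bibitem{CET} P. Constantin, W. E and E.~S. Titi. Onsager's conjecture on the energy conservation for solutions of Euler's equation. \textit{Comm. Math. Phys.} 165 (1994), 207--209.

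\bibitem{DFC} A. Delaigle, J. Fan and R.~J. Carroll. A design-adaptive local polynomial estimator for the errors-in-variables problem. \textit{J. Amer. Statist. Assoc.} 104 (2009), 348--359.

\bibitem{DeVLor} R.~A. DeVore and G.~G. Lorentz. \textit{Constructive Approximation}. Springer, 1993.

\bibitem{Fan} J. Fan. On the optimal rates of convergence for nonparametric deconvolution problems. \textit{Ann. Statist.} 19 (1991), 1257--1272.

\bibitem{KalTan} J. Kallsen and P. Tankov. Characterization of dependence of multidimensional L\'evy processes using L\'evy copulas. \textit{J. Multivariate Anal.} 97 (2006), 1551--1572.

\bibitem{Mei} A. Meister. Deconvolving compactly supported densities. \textit{Math. Methods Statist.} 16 (2007), 63--76.

\bibitem{MnaSar} R.~M. Mnatsakanov and K. Sarkisian. A note on recovering the distributions from exponential moments. \textit{Appl. Math. Comput.} 219 (2013), 8730--8737.

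\bibitem{NeuRei} M.~H. Neumann and M. Rei{\ss}. Nonparametric estimation for L\'evy processes from low-frequency observations. \textit{Bernoulli} 15 (2009), 223--248.

\bibitem{Pal} C. Palmes. Low frequency L\'evy copula estimation. arXiv:1409.8627, 2014.

\bibitem{Sat} K. Sato. \textit{L\'evy Processes and Infinitely Divisible Distributions}. Cambridge University Press, 1999.

\bibitem{Ste} M.~F. Steffen. Estimating a multivariate L\'evy density based on discrete observations. arXiv:2305.14315, 2023.

\bibitem{Tra} M. Trabs. Quantile estimation for L\'evy measures. \textit{Stochastic Process. Appl.} 125 (2015). arXiv:1405.6942.

\bibitem{WuYan} Y. Wu and P. Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \textit{Ann. Statist.} 48 (2020), 1981--2007.

\end{thebibliography}

\end{document}
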